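\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\wb}{\overline{w}}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Fake-post detection with an unknown crowd:\\ the exact limit of fraction-based warnings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowd-tagging schemes on online social networks show users a warning computed from the fraction of fake tags so far. The participation game of Agarwal and Kavitha achieves actuality identification (AI) with such a warning, but its design uses the exact behavioural parameters of the users.

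We determine how much of this knowledge is needed in the large-crowd limit. Let the parameters range over a compact set, with monotone positive responses, a positive fraction of adversaries and non-overlapping targets. For given rewards, one function of the fraction achieves AI throughout the set if and only if the targets are strictly within reach of the extreme warnings, and no possible real post attracts at least as many fake tags as some possible fake post at every warning level. Otherwise, even warnings that also use the number of tags cannot guarantee a success probability above $1/2$ for both kinds of post. Our mechanism is discontinuous and reads time off the denominator of the fraction; smooth versions succeed with probability arbitrarily close to one. For polynomial responses with the other parameters known, the response parameters may range over any compact set. In contrast, in a setting taken from the original numerical study, a continuous warning achieving AI needs the scale of the response to within $4\%$.
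\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
The users of an online social network (OSN) can help to expose fake posts, even if each of them is only slightly more suspicious of a fake post than of a real one. One approach is to learn how reliable each user is \cite{tsch}. Another, introduced in \cite{kapsikar}, returns the earlier tags to later users as a warning, so that a small individual advantage grows into a large collective one.

Agarwal and Kavitha \cite{AK} combine such a warning with rewards for participation, in the presence of adversarial users. They design a mean-field game with a Nash equilibrium (NE) achieving actuality identification (AI): a fake post is flagged by a share of at least $\theta$ of the honest participants, and a real post by at most $\delta$. The warning is a function of the current fraction of fake tags. The design is computed from the users' two innate capacities, the three parameters of their response to warnings, their cost of reading a warning, and the fraction of adversaries.

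An OSN will know these quantities only roughly. Later work by the same authors improves the resistance of warnings to adversaries in a branching-process model \cite{AK2}, and includes a variant that learns the parameters of the warning \cite[Section 4.8]{thesis}. To our knowledge, it has not been determined when \emph{one fixed} warning function can serve a whole range of crowds. We answer this for compact ranges, under the regularity assumption \textbf{(P)} of Section~\ref{sec_system}.

(i) Apart from targets that are out of reach, there is only one obstruction: some possible real post is tagged fake at least as often as some possible fake post at \emph{every} warning level (Theorem~\ref{thm_game}). The criterion is pairwise. No single level, and no lottery over levels, has to separate all fake posts from all real ones.

(ii) A continuous warning, such as that of \cite{AK}, must satisfy a much stronger condition to achieve AI (Theorem~\ref{thm_cont}). This gap closes once any positive failure probability is allowed.

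(iii) For the polynomial responses of \cite{AK}, we obtain sharp tolerances for the reading cost, when the response is also unknown, and for the fraction of adversaries (Theorems~\ref{thm_resp} and~\ref{thm_adv}).

The tags form a generalized urn in the sense of Hill, Lane and Sudderth \cite{HLS}. Our impossibility results use the standard coupling and trapping arguments for such urns (see also \cite[Section 2.4]{pemantle}). The convergence theory of these urns leaves out drifts whose sign oscillates densely, and our construction uses exactly such drifts. As a by-product, we characterise the continuous limit profiles that one feedback function can approximately impose on a compact family of urns (Theorem~\ref{thm_mean}).

The construction sorts lattice paths with moving barriers, a picture familiar from particle separation by ratchets \cite{reimann}. Barriers need a clock. The denominator of the fraction is a natural one, but it is wrong whenever the counts have a common factor. Common factors along random walks and P\'olya walks are studied in \cite{CFF,FF}, for walks that do not react to them. Our walk does react, and we control it with a theorem of Pomerance on collinear points \cite{pomerance}.

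As in \cite{AK}, all results are asymptotic. We give no useful bound on the number of users our mechanism needs; its purpose is to locate the limit of the method. The impossibility results cover warnings based on the numbers of fake and real tags. They do not cover warnings that use other information, such as separate counts for each type of user.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Description}\label{sec_system}
We use the model of \cite{AK}. A post has actuality $u\in\{F,R\}$ (fake or real), and is fake with probability (w.p.) $p\in(0,1)$. A fraction $\mu_a$ of the users are adversaries, who tag every post as real. Each honest user chooses one of three types. Type $0$ abstains. Type $1$ tags the post as fake w.p.\ $\alpha_u$, the innate capacity. Type $2$ pays a cost $C_e$ to read the warning level $w\in W:=[0,\wb]$, and then tags the post as fake w.p.\ $\rho_u(w)$.

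Let $\bmu=(\mu_0,\mu_1,\mu_2)$ be the fractions of the three types, which sum to $1-\mu_a$. Participants arrive one at a time with independent types. At warning level $w$, the next tag is therefore fake w.p.
\begin{equation}\label{eq_tag}
\frac{\alpha_u\mu_1+\rho_u(w)\mu_2}{1-\mu_0}.
\end{equation}
Let $X_k$ be the number of fake tags among the first $k$, and let $\beta_k:=X_k/k$, with $\beta_0:=0$. We write $\beta_{u,k}$ to indicate the actuality.

A \underline{warning mechanism} is any function $\omega:[0,1]\to W$; the next participant is offered the level $\omega(\beta_k)$. More generally, a \underline{tally rule} $\pi$ offers the level $\pi(k,X_k)$. Every warning mechanism is a tally rule.

\subsection{Objectives of the OSN}
Fix $0<\delta<\theta<1$. The targets for the two kinds of post are
\begin{equation}\label{eq_target}
\beta_{F,k}\ge\theta\,\frac{\mu_1+\mu_2}{1-\mu_0},\qquad
\beta_{R,k}\le\delta\,\frac{\mu_1+\mu_2}{1-\mu_0}.
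\end{equation}
When $\mu_0=0$, the right-hand sides equal $\theta_a:=\theta(1-\mu_a)$ and $\delta_a:=\delta(1-\mu_a)$.

Call $\xi=(\alpha_R,\alpha_F,\mu_a,C_e,\rho_R,\rho_F)$ the \underline{environment}. \textit{The OSN knows only a set $\Xi$ containing $\xi$, and wants one design that meets the targets throughout $\Xi$.} We assume the following.

\smallskip\noindent\textbf{(P)} The set $\Xi$ is compact, with the supremum norm on $\rho_R,\rho_F$. In each environment, $0<\alpha_R<\alpha_F<1$, $0<\mu_a<1$ and $C_e>0$. Each $\rho_u:W\to[0,1]$ is continuous, non-decreasing and positive on $(0,\wb]$. Finally, $\max_\Xi\delta_a<\min_\Xi\theta_a$.

\smallskip The last condition is automatic when $\mu_a$ is known.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Participation game under uncertainty}
Let $P_u(\bmu)$ be the limit inferior, as $k\to\infty$, of the probability that the $u$-post meets its target \eqref{eq_target}. The probability of success is $P_{\bmu}:=pP_F(\bmu)+(1-p)P_R(\bmu)$, with $P_{\bmu}:=0$ if no honest user participates.

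The OSN chooses a reward $R>0$ and a premium $\gamma>1$ for reading the warning. With constants $Q_p\ge Q_{np}$, the utilities of the three types are, as in \cite{AK},
\begin{align*}
U_0&=Q_{np},\qquad U_1=Q_p+\frac{RP_{\bmu}}{\mu_1+\mu_a+\gamma\mu_2},\\
U_2&=Q_p-C_e+\frac{\gamma RP_{\bmu}}{\mu_1+\mu_a+\gamma\mu_2}.
\end{align*}
Denote this mean-field game (MFG) by $\G(R,\gamma,\omega)$.

\begin{definition}
A profile $\bmu$ is an NE if every type with positive mass has maximal utility. It is an \underline{AI-NE} if also $P_{\bmu}=1$. The game is a \underline{robust AI game} if it has an AI-NE in every environment of $\Xi$.
\end{definition}

For a single environment, this is the AI game of \cite{AK}; as there, other equilibria may exist. The definition applies equally to tally rules. The rewards determine the only candidate for an AI-NE. Define
\begin{equation}\label{eq_m}
m_\xi:=\min\Big\{1-\mu_a,\ \Big(\frac{R}{C_e}-\frac1{\gamma-1}\Big)^+\Big\},
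\end{equation}
and $\bmu^\xi:=(0,\,1-\mu_a-m_\xi,\,m_\xi)$.

\begin{lemma}\label{lem_NE}
Under any tally rule, $\bmu$ is an AI-NE in environment $\xi$ if and only if $\bmu=\bmu^\xi$ and $P_{\bmu^\xi}=1$. \eop
\end{lemma}

All proofs are in the Appendix (Section~\ref{sec_app}). At $\bmu^\xi$, the probabilities \eqref{eq_tag} for the fake and the real post become
\begin{equation}\label{eq_curves}
\begin{aligned}
f_\xi(w)&:=\alpha_F(1-\mu_a-m_\xi)+m_\xi\rho_F(w),\\
r_\xi(w)&:=\alpha_R(1-\mu_a-m_\xi)+m_\xi\rho_R(w).
\end{aligned}
\end{equation}
The OSN thus needs one $\omega$ that drives $\beta_k$ up under every $f_\xi$ and down under every $r_\xi$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robust MFG: Analysis and Design}
We first solve this steering problem for arbitrary families, and then return to the game.

\subsection{Tagging dynamics}
A \underline{curve} is a continuous non-decreasing function $q:W\to(0,1)$. We write $q\le q'$ for pointwise order. A state is a pair of integers $(k,x)$ with $0\le x\le k$. Given independent uniform variables $Z_k$ on $[0,1]$, the $(q,\pi)$-walk is
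\begin{equation}\label{eq_walk}
X_{k+1}=X_k+1_{\{Z_{k+1}\le q(\pi(k,X_k))\}}.
\end{equation}
It starts from $X_0=0$ unless stated otherwise. The following standard coupling holds for arbitrary functions $q,q':W\to[0,1]$.

\begin{lemma}\label{lem_comp}
Suppose $q(\pi(k,x))\le q'(\pi'(k,x))$ at every state. Drive the $(q,\pi)$-walk $X$ and the $(q',\pi')$-walk $X'$ by the same $(Z_k)$. If $X_K\le X'_K$, then $X_k\le X'_k$ for all $k\ge K$. \eop
\end{lemma}

So if $f\le r$, no tally rule can lift $f$ above $r$. Our main construction shows that in every other case, a function of the fraction does almost as well as an OSN that is told the actuality.

\begin{thm}\label{thm_sep}
Let $\cF,\cR$ be non-empty compact sets of curves such that $f\le r$ for no pair $(f,r)\in\cF\times\cR$. Let $\epsilon>0$. Under the mechanism $\omega$ of Algorithm~\ref{alg}, as $K\to\infty$,
\begin{align*}
\inf_{f\in\cF}P_f\big(\beta_k\ge f(\wb)-\epsilon\ \text{ for all }k\ge K\big)&\to1,\\
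\inf_{r\in\cR}P_r\big(\beta_k\le r(0)+\epsilon\ \text{ for all }k\ge K\big)&\to1.
\end{align*}
Here $P_q$ is the law of the $(q,\omega)$-walk. \eop
\end{thm}

For example, take $W=[0,1]$, the fake curves $0.3+0.4w$ and $0.1+0.8w$, and the real curve $0.25+0.6w$. The average of the fake curves lies strictly \emph{below} the real one. Hence no level, and no lottery over levels, puts both of them above it. Yet one mechanism drives the three fractions close to $0.7$, $0.9$ and $0.25$, respectively.

The construction repeats one operation. Its inputs are finitely many mechanisms $\omega_i$, distinct slopes $\lambda_i\in(0,1)$ and a number $s\in[2/3,1)$, called the order. Let $\sigma:=(1+s)/2$, let $M$ be the least integer above $12/(1-\sigma)$, and put
\[
\nu:=1/M,\qquad Y:=\{\pm j^M:j=0,1,2,\dots\}.
\]
For states with $k\ge1$, define
\begin{align*}
B_\nu&:=\{(k,x):\gcd(k,x)>k^\nu\},\\
S_i&:=\{(k,x):|x-\lambda_ik-y|\le k^\sigma\text{ for some }y\in Y\},\\
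A_i&:=\{x/k:(k,x)\in S_i\setminus B_\nu\}.
\end{align*}
The outputs are the order $s':=1-\nu/2$ and the mechanisms
\begin{equation}\label{eq_belt}
\begin{aligned}
\omega^\vee(\beta)&:=\max\big(\{0\}\cup\{\omega_i(\beta):\beta\in A_i\}\big),\\
\omega^\wedge(\beta)&:=\min\big(\{\wb\}\cup\{\omega_i(\beta):\beta\in A_i\}\big).
\end{aligned}
\end{equation}

The set $S_i$ is a sparse family of thin belts of slope $\lambda_i$ in the $(k,x)$-plane. Under $\omega^\vee$, a walk that climbs faster than $\lambda_i$ inside a belt cannot fall through it, and is carried along. A walk that climbs more slowly falls through, and sees the lowest warning nearly all the time. Under $\omega^\wedge$, the belts act as ceilings instead. A function of $x/k$ is constant on rays through the origin, so every belt also produces rescaled copies of itself. Removing $B_\nu$ keeps these copies few.

\begin{algorithm}[t]
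\caption{Design of the warning for $\cF,\cR,\epsilon$}\label{alg}
(i) Choose $\kappa\in(0,\epsilon/3)$ with $2\kappa<\min_{f,r}\max_w\,(f(w)-r(w))$, such that all $f-\kappa$ and $r+\kappa$ are curves. Lower a finite $\kappa$-net of $\cF$ by $\kappa$ to get $\cF'$. Raise a finite $\kappa$-net of $\cR$ by $\kappa$ to get $\cR'$.

(ii) For $(f,r)\in\cF'\times\cR'$, choose levels $w_{fr}$ and distinct slopes with $r(w_{fr})<\lambda_{fr}<f(w_{fr})$.

(iii) For $f\in\cF'$, let $\omega_f$ be the output $\omega^\wedge$ for the constant mechanisms $(w_{fr})_{r\in\cR'}$, the slopes $(\lambda_{fr})_{r\in\cR'}$ and the order $2/3$.

(iv) For $f\in\cF'$, choose distinct slopes $\lambda_f<f(\wb)$ that exceed $f(\wb)-\kappa$ and $\max_r\lambda_{fr}$.

(v) Return the output $\omega^\vee$ for $(\omega_f)$, $(\lambda_f)$ and the output order of step (iii).
\end{algorithm}

One more application of the operation identifies all continuous limit profiles that can be approximated.

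\begin{thm}\label{thm_mean}
Let $\cQ$ be a compact set of curves, and let $V:\cQ\to\mathbb{R}$ be continuous. The following are equivalent:

\noindent(a) for every $\epsilon>0$, some warning mechanism gives $\limsup_k|\beta_k-V(q)|\le\epsilon$ w.p.\ $1$, for every $q\in\cQ$;

\noindent(b) $q(0)\le V(q)\le q(\wb)$ on $\cQ$, and $V(q)\le V(q')$ whenever $q\le q'$. \eop
\end{thm}

\subsection{Design of robust AI game}
Fix $R$ and $\gamma$, and consider two conditions on \eqref{eq_curves}:

\smallskip\noindent(C.i) $f_\xi(\wb)>\theta_a(\xi)$ and $r_\xi(0)<\delta_a(\xi)$ for all $\xi\in\Xi$;

\noindent(C.ii) for all $\xi,\xi'\in\Xi$, there is a $w$ with $f_\xi(w)>r_{\xi'}(w)$.

\begin{thm}\label{thm_game}
Assume \textbf{(P)}.

\noindent(a) If (C.i) and (C.ii) hold, then $\G(R,\gamma,\omega)$ is a robust AI game for some mechanism $\omega$ with finitely many values. At each $\bmu^\xi$, the targets are met for all large $k$, w.p.\ $1$.

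\noindent(b) Under the same conditions, for every $\epsilon>0$ there are a $C^\infty$ mechanism and an integer $K$ such that, at each $\bmu^\xi$, each post meets its target for all $k\ge K$ w.p.\ at least $1-\epsilon$.

\noindent(c) If (C.i) or (C.ii) fails, then every tally rule has $P_u(\bmu^\xi)\le1/2$ for some $\xi$ and $u$. In particular, no tally rule gives a robust AI game. \eop
\end{thm}

Thus, giving the warning access to the number of tags does not enlarge the set of solvable problems. In part (b), $\bmu^\xi$ is an approximate equilibrium: no user gains more than $\gamma R\epsilon$ by deviating. The next result shows that one cannot take $\epsilon=0$ there in general.

\begin{thm}\label{thm_cont}
Assume \textbf{(P)}, and let $r_\xi(0)>0$ for all $\xi$. If $\G(R,\gamma,\omega)$ is a robust AI game and $\omega$ is continuous, then
\[
r_{\xi'}(\omega(\beta))\le\beta\le f_\xi(\omega(\beta))
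\]
for all $\xi,\xi'\in\Xi$ and all $\beta\in[\delta_a(\xi'),\theta_a(\xi)]$. \eop
\end{thm}

A continuous warning must therefore separate all fake curves from all real ones at once, and at every height between the targets. Condition (C.ii) asks for one level per pair.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The polynomial response function}
We now take the responses studied in \cite{AK},
\[
\rho_u(w)=\min\{c\,\alpha_u^a\,w^b,\,1\},\qquad a,b,c>0.
\]
The capacities are known, with $\theta>\alpha_F$ and $\delta>\alpha_R$. Take $\wb$ so large that $\rho_R(\wb)=1$ throughout $\Xi$. Higher levels then have the same effect as $\wb$, so the bound on the levels costs nothing. Define
\[
\Delta:=\frac{\alpha_F}{\alpha_R},\quad
\tau:=\frac{\theta-\alpha_F}{1-\alpha_F},\quad
\theta':=\theta-(\alpha_F-\alpha_R).
\]
Condition (C.i) reduces to
\begin{equation}\label{eq_range}
m_\xi>\tau(1-\mu_a)\quad\text{for all }\xi\in\Xi.
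\end{equation}

\begin{thm}\label{thm_resp}
Let $\mu_a\in(0,1)$ be known. Let $(a,b,c,C_e)$ range over $\mathcal{K}\times[C_-,C_+]$, where $\mathcal{K}\subset(0,\infty)^3$ is compact and $C_->0$.

\noindent(i) If $C_+/C_-<1/\tau$, a robust AI game exists, whatever $\mathcal{K}$ is.

\noindent(ii) If $C_+/C_-\ge1/\tau$ and $\mathcal{K}$ contains two points $(a,b,c)$ and $(a,b,c\Delta^a)$, none exists.

\noindent(iii) Suppose $\theta'>\max\{\alpha_F,\delta\}$, and $\mathcal{K}$ contains $(a,b,c_-)$ and $(a,b,c_+)$. A robust AI game with a continuous warning exists only if
\[
\frac{c_+}{c_-}\le\Delta^a\,\frac{\theta'-\alpha_R}{\theta'-\alpha_F}.
\]
\eop
\end{thm}

Uncertainty about the adversaries has a sharp tolerance as well.

\begin{thm}\label{thm_adv}
Let all parameters except $\mu_a$ be known, with $a\ge1$, and let $\mu_a$ range over $[\mu_-,\mu_+]\subset(0,1)$. Put $\chi:=(1-\mu_+)/(1-\mu_-)$ and $\zeta:=\Delta^{-a}$, and suppose $\chi>\delta/\theta$. A robust AI game exists if and only if
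\[
\chi>\min\big\{\zeta,\ \alpha_R+\max\{\chi,\tau\}\,(\zeta-\alpha_R)\big\}.
\]
\eop
\end{thm}

To illustrate, take $\alpha_F=0.3$, $\alpha_R=0.297$, $a=3$, $\theta=0.75$ and $\delta=0.307$. This is the $1\%$ normalised difference of the numerical study in \cite{AK}. By Theorem~\ref{thm_resp}(iii), every continuous warning fails to be robust once $c_+/c_-\ge1.04$. By part (i), a discontinuous one tolerates any compact range of $(a,b,c)$, together with a reading cost known only up to a factor $1.55$. By Theorem~\ref{thm_adv}, one game can serve all adversarial fractions from $1\%$ to $9\%$, but none can serve those from $1\%$ to $11\%$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We characterised the compact ranges of user behaviour, satisfying \textbf{(P)}, over which one fraction-based warning achieves AI. Once the targets are within reach, the only obstruction is a real post that looks at least as fake as a fake post at every warning level. In particular, precise knowledge of a polynomial response is needed only if one insists on both continuity and success with probability one. It remains open how many users a robust warning needs, and how steep a smooth one must be.

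%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}\label{sec_app}

\pf{Lemma~\ref{lem_NE}} Suppose $P_{\bmu}=1$. Then $U_1>U_0$, so an NE has $\mu_0=0$. In that case
\[
U_2-U_1=\frac{(\gamma-1)R}{1+(\gamma-1)\mu_2}-C_e,
\]
which has the sign of $R/C_e-1/(\gamma-1)-\mu_2$. Hence $\bmu$ is an NE exactly when $\mu_0=0$ and $\mu_2=m_\xi$. \eop

\pf{Lemma~\ref{lem_comp}} If $X_k<X'_k$, then $X_{k+1}\le X'_k\le X'_{k+1}$. If $X_k=X'_k$, the walks are in the same state, so $X$ steps up only if $X'$ does. \eop

\medskip
To prove Theorem~\ref{thm_sep}, we need a notion of speed that is unaffected by the warnings shown at states with a large gcd. The set $B_\nu$ is defined as before for any $\nu\in(0,1)$, and it grows as $\nu$ decreases. Call a function of $K$ \emph{negligible} if it is $O(K^{-j})$ for every $j$.

\begin{definition}\label{def_speed}
A mechanism $\omega$ has \underline{speed at most $v$} for a curve $q$, with order $s<1$, if the following holds for every $\nu\in(0,1)$ and $\epsilon>0$. For the $(q,\pi)$-walk started at $X_K=x$, the probability that
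\[
X_{K+n}-x>(v+\epsilon)n+K^s\quad\text{for some }0\le n\le K
\]
is negligible, uniformly over $x$ and over tally rules with $\pi\le\omega$ outside $B_\nu$. \underline{Speed at least $v$} is defined in the same way, with $\pi\ge\omega$ and the event $X_{K+n}-x<(v-\epsilon)n-K^s$.
\end{definition}

We use three simple facts.

\noindent(S1) The order may be increased. By Lemma~\ref{lem_comp}, an upper speed bound passes to smaller curves, and a lower one to larger curves.

\noindent(S2) Speed at most $v$ implies $\limsup_k\beta_k\le v$ w.p.\ $1$. Indeed, the Borel--Cantelli lemma along $K=2^j$ gives $X_k\le(v+\epsilon)k+O(k^s)$. Likewise, speed at least $v$ implies $\liminf_k\beta_k\ge v$.

\noindent(S3) The reflection $x\mapsto k-x$, $w\mapsto\wb-w$, $q\mapsto1-q(\wb-\cdot)$ preserves $B_\nu$. It exchanges ``at most $v$'' with ``at least $1-v$''. Since $Y=-Y$, it also exchanges $\omega^\vee$ and $\omega^\wedge$, with slopes $1-\lambda_i$.

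We also use Pomerance's theorem \cite{pomerance}: \textit{for every integer $L$ and every $H>0$ there is an $n_0$ such that, if $n>n_0$ and $z_0,\dots,z_n\in\mathbb{Z}^2$ satisfy $\sum_{i=1}^n\|z_i-z_{i-1}\|\le Hn$, then $L$ of the $z_i$ are collinear.}

\begin{lemma}\label{lem_const}
For every curve $q$, the constant mechanism $w$ has speed at most $q(w)$ and at least $q(w)$, with order $2/3$.
\end{lemma}
\begin{proof}
Fix $\nu$ and $\epsilon$. By Lemma~\ref{lem_comp}, we may assume $\pi=w$ outside $B_\nu$. We claim that there is a $J$ with the following property: for all large $k$, uniformly in $X_k$ and $\pi$, the expected number of visits to $B_\nu$ at times $k,\dots,k+J-1$ is at most $4\epsilon J$.

Given the claim, the increments over consecutive windows of $J$ steps have conditional means within $4\epsilon J$ of $q(w)J$. By Azuma's inequality, the centred partial sums over $K$ steps exceed $K^{2/3}-J$ in modulus with negligible probability. Since $\epsilon$ is arbitrary, the lemma follows.

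During a window, the fraction stays within $J/k$ of its initial value. So if $k>2J^3$, at most one fraction with denominator at most $J$ can be reached. Let $\Lambda$ be the set of states with that fraction (empty if there is none). Call a visit to $B_\nu\setminus\Lambda$ \emph{stray}.

\underline{Step 1: stray visits.} Let $L:=\lceil2/\nu\rceil$, and suppose that $L$ stray visits $(k_i,x_i)$ of one window are collinear. They satisfy $Ax_i-A'k_i=C$ for integers $1\le A<J$, $0\le A'\le A$ and $C$. If $C=0$, they lie in $\Lambda$, which is excluded. Hence $0<|C|\le J(k+J)$.

Each $g_i:=\gcd(k_i,x_i)$ divides $C$ and exceeds $k^\nu$. Also, $\gcd(g_i,g_j)\le|k_i-k_j|<J$ for $i\ne j$. Therefore
\[
|C|\ge\mathrm{lcm}(g_1,\dots,g_L)\ge\frac{\prod_ig_i}{\prod_{i<j}\gcd(g_i,g_j)}\ge\frac{k^2}{J^{L^2}},
\]
which is false for large $k$. So no $L$ stray visits are collinear.

The distances between consecutive stray visits sum to at most $\sqrt2J$. Given an integer $T$, apply Pomerance's theorem with $H=2T$. For $J$ large in terms of $T$ and $L$, and then for all large $k$, every path has at most $J/T$ stray visits in the window.

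\underline{Step 2: visits to $\Lambda$.} Let the fraction of $\Lambda$ be $t'/t$ in lowest terms. Visits occur only at multiples of $t$. If $t>1/\epsilon$, there are thus at most $\epsilon J+1$ of them.

Suppose $t\le1/\epsilon$. From a visit at time $j$, run an auxiliary walk with the same $(Z_k)$. It copies the first step of $X$, and afterwards uses tag probability $q(w)$. Let $T_j\le\infty$ be the time it takes to return to $\Lambda$.

After its first step, the coordinate $tx-t'k$ of the auxiliary walk has i.i.d.\ bounded increments with mean $tq(w)-t'$. If this mean is non-negative, then $t'<t$, and the first step makes the coordinate positive w.p.\ at least $q(0)$. Otherwise $t'>0$, and the first step makes it negative w.p.\ at least $1-q(\wb)$. In both cases, Wald's identity shows that the return time to zero then has infinite mean. Only finitely many fractions have $t\le1/\epsilon$. So there is an integer $T\ge1/\epsilon$, depending only on $\epsilon,q,w$, with
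\[
E[\min\{T_j,T\}\mid\text{history up to time }j]\ge1/\epsilon.
\]
Choose $J\ge T$ as in Step 1 for this $T$.

The true and auxiliary walks agree until the next stray visit or visit to $\Lambda$. Hence $T_j$ equals the gap to the next visit to $\Lambda$ in the window, for all but at most $J/T+1$ visits $j$. Summing over the visits,
\[
\sum_j\min\{T_j,T\}\le J+T(J/T+1)\le3J.
\]
Taking expectations, the mean number of visits to $\Lambda$ is at most $3\epsilon J$. This bound also covers the case $t>1/\epsilon$. Adding the $J/T\le\epsilon J$ stray visits proves the claim.
\end{proof}

\begin{lemma}\label{lem_belt}
Consider \eqref{eq_belt} and a curve $q$. Speeds in the hypotheses have order $s$, and those in the conclusions have order $s'$.

\noindent(a) If some $\omega_i$ has speed at least $v_i>\lambda_i$, then $\omega^\vee$ has speed at least $\lambda_i$.

\noindent(b) Let $v\ge q(0)$. If each $\omega_i$ with $\lambda_i>v$ has speed at most some $v_i<\lambda_i$, then $\omega^\vee$ has speed at most $v$.

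\noindent(c) If some $\omega_i$ has speed at most $v_i<\lambda_i$, then $\omega^\wedge$ has speed at most $\lambda_i$.

\noindent(d) Let $v\le q(\wb)$. If each $\omega_i$ with $\lambda_i<v$ has speed at least some $v_i>\lambda_i$, then $\omega^\wedge$ has speed at least $v$.
\end{lemma}
\begin{proof}
By (S3), it suffices to prove (a) and (b). Here $\nu=1/M$. Let $\pi\ge\omega^\vee$ in (a), and $\pi\le\omega^\vee$ in (b), outside a set $B:=B_{\nu'}$. We may assume $\nu'\le\nu$, so that $B\supseteq B_\nu$. Take $\epsilon$ so small that $|v_i-\lambda_i|\ge2\epsilon$ for every $i$ in the hypothesis. Implied constants below do not depend on $K$, $\pi$ or the starting state.

Cover the times $[K,2K]$ by consecutive blocks of length $\ell:=\lfloor K^\sigma/4\rfloor$. The \emph{cone} of a block is the set of states reachable during it from its initial state.

Suppose that $\pi\le\omega_i$ on the cone outside $B$, and that $\omega_i$ has speed at most $v_i$. The values of $\pi$ off the cone are irrelevant, and $K^s=o(\ell)$. So the increment of the block is at most $(v_i+\epsilon)\ell$, except with negligible conditional probability. The analogous bounds hold for lower speeds and, by Lemma~\ref{lem_const}, for the constant mechanism $0$. By a union bound, we may assume that no block is an exception. The rest of the proof is deterministic.

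Put $D_i:=X_k-\lambda_ik$. It changes by at most $1$ per step.

\underline{Part (a).} Let $y$ be the largest element of $Y$ not exceeding the value of $D_i$ at time $K$. That value has modulus at most $K$, so it exceeds $y$ by $O(K^{1-\nu})$.

A block starting with $D_i\ge y$ ends with $D_i\ge y-\ell$. A block starting with $y-\ell\le D_i<y$ has its cone in $S_i$, where $\pi\ge\omega_i$ outside $B$; such a block increases $D_i$. Hence $D_i\ge y-2\ell$ throughout, and
\[
X_{K+n}-X_K\ge\lambda_in-O(K^{1-\nu}).
\]
Since $1-\nu<s'$, this proves (a).

\underline{Part (b), Step 1: locating the copies of the belts.} Let $K\le k\le3K$, $(k,x)\notin B$ and $x/k\in A_i$. Then $(k,x)=(g/g')(k',x')$ for some $(k',x')\in S_i\setminus B_\nu$, where
\[
g:=\gcd(k,x)\le k^\nu,\qquad g':=\gcd(k',x')\le(k')^\nu.
\]
From $k'\le g'k$ we get $k'\le k^2$, and thus $g'\le k^{2\nu}$. The offset $y\in Y$ of $(k',x')$ satisfies $|y|\le2k^2$, and
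\[
\Big|x-\lambda_ik-\frac{gy}{g'}\Big|\le\frac{g}{g'}(k')^\sigma=\Big(\frac g{g'}\Big)^{1-\sigma}k^\sigma\le k^{\sigma+\nu}.
\]
There are $O(K^{5\nu})$ possible triples $(g,g',y)$. We obtain a family of $N=O(K^{5\nu})$ lines such that every state as above is within vertical distance $(3K)^{\sigma+\nu}$ of a line of slope $\lambda_i$.

Let $h:=(3K)^{\sigma+\nu}+\ell$. Say that a block \emph{touches} a line if it starts within vertical distance $h$ of it. If a block touches no line, then $\pi=0$ on its cone outside $B$, so its increment is at most $(v+\epsilon)\ell$. If it touches no line of slope other than $\lambda_i$, then $\pi\le\omega_i$ on its cone outside $B$.

\underline{Step 2: lines of slope above $v$.} Fix such a line, $x=\lambda_ik+z$. Each line of another slope is within vertical distance $3h$ of it only during a time interval of length $O(h)$. Set aside the $O(Nh/\ell)$ blocks starting in these intervals. The other blocks form at most $N+1$ consecutive runs.

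Within a run, a block starting with $|D_i-z|\le2h$ touches no line of another slope. It therefore lowers $D_i$ by at least $\epsilon\ell$. After the first touch in a run, $D_i$ thus falls below $z-h$ within $2h/(\epsilon\ell)+1$ blocks. No later block of the run touches the line, because a block moves $D_i$ by at most $\ell\le h$.

So $O(Nh/\ell)$ blocks touch this line, and $O(N^2h/\ell)$ blocks touch some line of slope above $v$.

\underline{Step 3: summing up.} Scan any initial sequence of blocks in order. Whenever the current block touches a line of slope at most $v$, group it with all blocks up to the last one in the sequence that touches the same line. Then continue after the group.

There are at most $N$ groups, and a group of $n'$ steps has increment at most $vn'+3h$. An ungrouped block either touches no line or was counted in Step 2. Hence, for all $n\le K$,
\[
X_{K+n}-X_K\le(v+\epsilon)n+O(N^2h).
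\]
Finally, $N^2h=O(K^{\sigma+11\nu})=o(K^{s'})$, since $\sigma+12\nu<1$.
\end{proof}

\pf{Theorem~\ref{thm_sep}} By compactness, $\kappa$ can be chosen as in step (i) of Algorithm~\ref{alg}. Every $f\in\cF'$ then exceeds every $r\in\cR'$ at some level, so step (ii) is possible. Step (iv) is possible because $\lambda_{fr}<f(\wb)$.

Let $f\in\cF'$ and $r\in\cR'$. By Lemmas~\ref{lem_const} and~\ref{lem_belt}(d), $\omega_f$ has speed at least $f(\wb)>\lambda_f$ for $f$. By Lemmas~\ref{lem_const} and~\ref{lem_belt}(c), it has speed at most $\lambda_{fr}<\lambda_f$ for $r$. Parts (a) and (b) of Lemma~\ref{lem_belt} now show that $\omega$ has speed at least $\lambda_f$ for $f$, and at most $r(0)$ for $r$.

Each curve of $\cF$ lies between $f$ and $f+2\kappa$ for some $f\in\cF'$. Each curve of $\cR$ lies between $r-2\kappa$ and $r$ for some $r\in\cR'$. By (S1), with a common order,
\begin{equation}\label{eq_speeds}
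\begin{aligned}
&\omega\text{ has speed at least }f(\wb)-3\kappa\text{ for all }f\in\cF,\\
&\omega\text{ has speed at most }r(0)+2\kappa\text{ for all }r\in\cR.
\end{aligned}
\end{equation}
Since $3\kappa<\epsilon$, the two limits follow from (S2). They are uniform because Lemma~\ref{lem_comp} bounds every walk by one of the finitely many walks of $\cF'\cup\cR'$. \eop

\pf{Theorem~\ref{thm_mean}} That (a) implies (b) follows from Lemma~\ref{lem_comp} and the strong law of large numbers.

Assume (b), and let $\epsilon\in(0,1)$. For each $\lambda_i:=i\epsilon\in(0,1)$, define the compact sets
\[
\cF_i:=\{V\ge\lambda_i+\epsilon\},\qquad\cR_i:=\{V\le\lambda_i-\epsilon\}.
\]
Since $V$ is monotone, no $f\in\cF_i$ and $r\in\cR_i$ satisfy $f\le r$. Also $f(\wb)\ge V(f)$ and $r(0)\le V(r)$. So \eqref{eq_speeds} provides an $\omega_i$ with a lower speed bound above $\lambda_i$ on $\cF_i$, and an upper speed bound below $\lambda_i$ on $\cR_i$. If $\cF_i$ or $\cR_i$ is empty, use the constant $0$ or $\wb$, respectively. Form $\omega^\vee$ from the $\omega_i$ and $\lambda_i$, using a common order.

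Let $q\in\cQ$. If $\lambda_i>V(q)+\epsilon$, then $q\in\cR_i$. By Lemma~\ref{lem_belt}(b), the speed is at most $V(q)+\epsilon$. If $V(q)\ge2\epsilon$, some $\lambda_i$ lies in $(V(q)-2\epsilon,V(q)-\epsilon]$. Then $q\in\cF_i$, and the speed is at least $\lambda_i$ by Lemma~\ref{lem_belt}(a). By (S2) and $\beta_k\ge0$, we get $\limsup_k|\beta_k-V(q)|\le2\epsilon$ w.p.\ $1$. \eop

\medskip
The next lemma is the usual trapping argument \cite{HLS,pemantle}, with an explicit constant.

\begin{lemma}\label{lem_trap}
Let $z<z'$, and suppose that the tag probability is at least $z'$ whenever $\beta_k\in[z,z']$. If $\beta_K\ge z'$, then $\beta_k$ ever falls below $z$ after time $K$ w.p.\ at most $4/(K(z'-z)^2)$. The reflected statement also holds.
\end{lemma}
\begin{proof}
We may assume $K\ge2/(z'-z)$. With $p_k$ the tag probability, write
\[
\beta_{k+1}-\beta_k=\frac{p_k-\beta_k}{k+1}+(\mathcal M_{k+1}-\mathcal M_k).
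\]
Here $\mathcal M$ is a martingale with $\mathcal M_K=0$ and $E[\mathcal M_k^2]\le1/(4K)$.

Suppose $\beta$ falls below $z$, and consider the last earlier time at which $\beta\ge z'$. One step later, $\beta\ge(z+z')/2$. From then until the fall, the drift is non-negative, so $\mathcal M$ decreases by at least $(z'-z)/2$. Hence $\sup_k|\mathcal M_k|\ge(z'-z)/4$, and Doob's inequality gives the bound.
\end{proof}

\pf{Theorem~\ref{thm_game}} (a) The functions \eqref{eq_curves} depend continuously on $\xi$, so they form compact sets. Hence there are $w_0,\kappa>0$ such that (C.ii) holds with levels in $[w_0,\wb]$, and
\[
f_\xi(\wb)>\theta_a+2\kappa,\qquad r_\xi(w_0)<\delta_a-2\kappa\quad\text{for all }\xi.
\]
By \textbf{(P)}, all these functions take values in $(0,1)$ on $[w_0,\wb]$. Apply Theorem~\ref{thm_sep} on this interval, with accuracy $\kappa$. The resulting $\omega$ has finitely many values. Each of the events
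\begin{equation}\label{eq_good}
\begin{aligned}
&\{\beta_{F,k}\ge\theta_a+\kappa\text{ for all }k\ge K\},\\
&\{\beta_{R,k}\le\delta_a-\kappa\text{ for all }k\ge K\}
\end{aligned}
\end{equation}
has probability tending to $1$ as $K\to\infty$, uniformly in $\xi$. Lemma~\ref{lem_NE} completes the proof of (a).

(b) Fix $K$ such that the events \eqref{eq_good} have probability at least $1-\epsilon/2$ for all $\xi$. Let $\mathbb{F}_K$ be the set of fractions in $[0,1]$ with denominator at most $K$. Let $\psi:[0,1]\to[w_0,\wb]$ be smooth, equal to $w_0$ on $[0,\max\delta_a]$ and to $\wb$ on $[\min\theta_a,1]$.

For $K'>K$, choose a smooth $\widetilde\omega:[0,1]\to[w_0,\wb]$ that equals $\omega$ on $\mathbb{F}_K$, and equals $\psi$ at distance at least $1/(KK')$ from $\mathbb{F}_K$. In particular, $\widetilde\omega=\psi$ on $\mathbb{F}_{K'}\setminus\mathbb{F}_K$. So $\widetilde\omega\ge\omega$ on $\mathbb{F}_{K'}\cap[\min\theta_a,1]$.

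For a fake post, couple the walks $X$ under $\omega$ and $\widetilde X$ under $\widetilde\omega$ through \eqref{eq_walk}. They agree up to time $K$. On the first event in \eqref{eq_good}, the argument of Lemma~\ref{lem_comp} gives $\widetilde X_k\ge X_k$ up to time $K'$. So w.p.\ at least $1-\epsilon/2$, we have $\widetilde X_k/k\ge\theta_a+\kappa$ for all $K\le k\le K'$.

For large $K'$, uniformly in $\xi$, the interval $[\theta_a,\theta_a+\kappa]$ contains a subinterval of length $\kappa/(2|\mathbb{F}_K|+2)$ on which $\widetilde\omega=\wb$. The tag probability there exceeds $\theta_a+\kappa$. The length does not depend on $K'$, so Lemma~\ref{lem_trap}, applied at a sufficiently large $K'$, bounds the probability of a later fall below $\theta_a$ by $\epsilon/2$. The argument for real posts is symmetric.

(c) If $f_\xi(\wb)\le\theta_a$, Lemma~\ref{lem_comp} bounds $X_k$ by a binomial$(k,\theta_a)$ variable. The central limit theorem then gives $P_F(\bmu^\xi)\le1/2$. The case $r_\xi(0)\ge\delta_a$ is symmetric.

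If $f_\xi\le r_{\xi'}$, couple the fake post in $\xi$ below the real post in $\xi'$. Since $\delta_a(\xi')<\theta_a(\xi)$, they never meet their targets at the same time. Hence $P_F(\bmu^\xi)+P_R(\bmu^{\xi'})\le1$. In each case, Lemma~\ref{lem_NE} excludes a robust AI game. \eop

\pf{Theorem~\ref{thm_cont}} Suppose $f_\xi(\omega(\beta))<\beta$ for some $\beta\in(0,\theta_a]$. By continuity, there is an interval $[z,z']\subset(0,\theta_a)$ with $z<z'$ on which the tag probability is at most $z$. Since $\mu_a>0$, the first $K$ tags are all real with positive probability. For large $K$, Lemma~\ref{lem_trap} shows that the fraction then never exceeds $z'$, with conditional probability at least $1/2$. Hence $P_F(\bmu^\xi)<1$, contrary to Lemma~\ref{lem_NE}.

The other inequality is symmetric, because $r_{\xi'}(0)>0$ allows the first $K$ tags to be all fake. \eop

\pf{Theorem~\ref{thm_resp}} Write $z:=1/(\gamma-1)$.

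(i) Take $R=C_-(1-\mu_a)$ and $z>0$ small. By \eqref{eq_m}, $\tau(1-\mu_a)<m_\xi<1-\mu_a$ for all $\xi$, so \eqref{eq_range} holds. Let $\Phi(q):=(1-\alpha_R)q(0)+\alpha_Rq(\wb)$. Since $\rho_u(0)=0$ and $\rho_u(\wb)=1$,
\begin{align*}
\Phi(r_{\xi'})&=\alpha_R(1-\mu_a),\\
\Phi(f_\xi)&=\alpha_R(1-\mu_a)+(\alpha_F-\alpha_R)(1-\mu_a-m_\xi).
\end{align*}
Thus $\Phi(f_\xi)>\Phi(r_{\xi'})$, which gives (C.ii). Now apply Theorem~\ref{thm_game}(a).

(ii) Suppose a robust AI game exists, and let $m_\pm$ be the value of \eqref{eq_m} at $C_\pm$. By \eqref{eq_range}, $m_+>\tau(1-\mu_a)$. If $m_-=1-\mu_a$, then at cost $C_-$ the fake curve for $(a,b,c)$ equals the real curve for $(a,b,c\Delta^a)$, violating (C.ii). So $0<m_+\le m_-<1-\mu_a$, and
\[
\frac{C_+}{C_-}=\frac{m_-+z}{m_++z}<\frac{1-\mu_a+z}{\tau(1-\mu_a)+z}<\frac1\tau,
\]
a contradiction.

(iii) Fix a cost, and let $(0,\mu_1,m)$ be the resulting profile. Let $f$ be the fake curve for $c_-$, and $r$ the real curve for $c_+$. If $\mu_1=0$, then (C.ii) forces $c_+/c_-<\Delta^a$, which suffices.

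Otherwise, apply Theorem~\ref{thm_cont} to these two environments at $\beta:=\theta'(1-\mu_a)$, and put $w:=\omega(\beta)$. We get $r(w)\le\beta\le f(w)$. By (C.i),
\[
r(\wb)=f(\wb)-(\alpha_F-\alpha_R)\mu_1>\beta,
\]
so the response to the real post is not saturated at $w$. Hence
\[
mc_+\alpha_R^aw^b\le\beta-\alpha_R\mu_1,\qquad
mc_-\alpha_F^aw^b\ge\beta-\alpha_F\mu_1>0.
\]
Divide these inequalities. The ratio $(\beta-\alpha_R\mu_1)/(\beta-\alpha_F\mu_1)$ increases with $\mu_1$, and $\mu_1\le1-\mu_a$ gives the bound. \eop

\pf{Theorem~\ref{thm_adv}} Assumption \textbf{(P)} holds because $\chi>\delta/\theta$. By \eqref{eq_m}, choosing the rewards amounts to choosing $y\in[0,1]$, with
\[
m_\xi=\min\{y(1-\mu_-),\,1-\mu_a\}.
\]
Condition \eqref{eq_range} becomes $y>\tau$.

Both curves in \eqref{eq_curves} are non-increasing in $\mu_a$. So it suffices to check (C.ii) for the fake curve at $\mu_+$ and the real curve at $\mu_-$. With $t:=c\alpha_R^aw^b$, their difference divided by $1-\mu_-$ is
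\begin{align*}
G(t)={}&\alpha_F(\chi-y)^++\min\{y,\chi\}\min\{t/\zeta,1\}\\
&-\alpha_R(1-y)-y\min\{t,1\}.
\end{align*}
This function is linear on $[0,\zeta]$ and non-increasing afterwards. If $y\le\chi$, then $G(0)\le G(\zeta)$. If $y\ge\chi$, then $G(0)\le0$. Hence (C.ii) is equivalent to $G(\zeta)>0$.

For $y\le\chi$, the derivative of $G(\zeta)$ in $y$ is $1-\zeta-(\alpha_F-\alpha_R)$. It is positive, because $a\ge1$ gives $1-\zeta\ge(\alpha_F-\alpha_R)/\alpha_F$. We may therefore take $y\ge\chi$, where
\[
G(\zeta)=\chi-\alpha_R-y(\zeta-\alpha_R).
\]
This is affine in $y$. It is positive somewhere on $[\chi,1]\cap(\tau,1]$ exactly when it is positive at $y=1$ or at $y=\max\{\chi,\tau\}$. That is the stated condition, and Theorem~\ref{thm_game} completes the proof. \eop

\end{document}
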